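# Co-Training Inside a Bag: Distribution-Free Learning of Halfspaces from a Single Label Proportion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from unordered bags of $q$ instances when every bag contains exactly $k$ positives and no individual label is revealed. Brahmbhatt, Saket and Raghuveer learned halfspaces from such random bags under Gaussian features, and left other distributions and other classifiers open. We prove that halfspaces are properly learnable in polynomial time under every distribution, for all $0<k<q$, up to a global label flip that is unavoidable when $k=q/2$. When $k/q$ is bounded away from $0$ and $1$, error $\epsilon$ up to that flip takes $\mathrm{poly}(d)\,\tilde O(1/\epsilon)$ bags, regardless of bag size, margin and bit complexity. The method treats an instance and the rest of its bag as two conditionally independent views. It extends to every class that is learnable from statistical queries. We also allow weak dependence inside a bag. For fixed $q$, halfspaces then remain learnable in polynomial time if $k$ and $q-k$ are odd, and in quasi-polynomial time otherwise.

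## 1 Introduction

Individual labels are often expensive or private, while counts over groups are easy to obtain. Learning from label proportions (LLP) asks for an instance-level classifier given only these counts. Most guarantees for LLP rely on variation in the counts: they compare bags that have many positives with bags that have few [4, 5, 6].

This signal disappears when all bags have the same composition, as in a matched study with one case and a fixed number of controls per group. The worst case is also intractable. Finding a halfspace that satisfies the most bags is NP-hard to approximate, even for bags of size two [3]. Brahmbhatt, Saket and Raghuveer [2] therefore introduced *random* bags with a fixed proportion. They gave an efficient halfspace learner for Gaussian features, and left other distributions and classifiers open.

This paper settles their problem for halfspaces under all distributions. It starts from the principle emphasized by Pan and Woodard [1]: conditionally independent views can exchange pseudo-labels so that the error shrinks geometrically, and their agreement is evidence of accuracy. An LLP instance has only one view, but the rest of its bag supplies a second one. We use this principle and none of the theorems of [1].

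### 1.1 Contributions

**Distribution-free halfspace learning:** We give a proper polynomial-time learner for every bag size and every nontrivial proportion (Theorem 3.9).

**Convergence without an initial classifier:** The procedure starts with no labels and no weak predictor. Its error bound halves in each round, at a cost in bags that does not grow with $q$ for a given proportion (Theorem 3.6).

**General concept classes:** Every class that is efficiently learnable from statistical queries under all distributions is efficiently learnable from these bags, at the rate $\tilde O(1/\epsilon)$ (Corollary 3.10).

**Dependent bags:** For fixed $q$, it suffices that the bag distribution dominates a small multiple of the independent one with the same marginals (Theorem 3.11). For bags of size two, the hard case of [3], the running time stays polynomial.

### 1.2 Related Work

The closest work is [2]. It compares second moments of linear features within and across bags, and uses Gaussian geometry to identify the target as an extremal direction. We apply the same comparison to adaptively chosen nonlinear functions, which removes the need for that geometry. Other provable LLP methods need distinct proportions [4, 5] or i.i.d. labels, whose counts fluctuate [6].

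Blum and Mitchell [7] observed that conditional independence turns pseudo-labels into classification noise. Balcan and Blum [8] used this to co-train halfspaces from one labeled example, which is the nearest precedent for our independent case. Blum and Mansour [9] allowed weak dependence, assuming a margin and a centered distribution. These works concern two views with the *same* label. Our result for dependent bags uses the presence of both labels in each bag, and needs neither assumption.

## 2 Preliminary and Problem Formulation

### 2.1 Notation and Definitions

Let $P_0,P_1$ be class-conditional distributions on a space $\mathcal X$, and let $0<k<q$ be integers. Write

$$\pi_1=k/q,\qquad \pi_0=1-\pi_1,\qquad \kappa=\min(\pi_0,\pi_1),\qquad v=\pi_0\pi_1 .$$

Let $D$ be the law of $(x,y)$ with $\Pr[y=c]=\pi_c$ and $x\sim P_y$, and let $D_X$ be its marginal. Expectations are under $D$ unless marked. For $h:\mathcal X\to\{0,1\}$, define

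$$R(h)=\Pr[h(x)\ne y],\qquad R^{\pm}(h)=\min\{R(h),R(1-h)\}.$$

Under any other class prior, the error of $h$ is at most $R(h)/\kappa\le qR(h)$.

For bounded functions $\phi,\psi$, put $\Delta_\phi=\mathbb E_{P_1}\phi-\mathbb E_{P_0}\phi$ and $W(\phi,\psi)=\sum_c\pi_c\mathrm{Cov}_{P_c}(\phi,\psi)$. The law of total covariance gives

$$\mathrm{Cov}(\phi,\psi)-W(\phi,\psi)=v\,\Delta_\phi\Delta_\psi. \tag{1}$$

For halfspaces, instances lie in $\mathbb R^d$ with $d\ge2$ and last coordinate $1$. Running times include a polynomial factor in the bit length of the points read. The notation $\tilde O$ hides logarithmic factors.

### 2.2 The Bag Learning Setting

Let $\mathcal R_j$ be the law of a randomly ordered tuple of $j$ draws from $P_1$ and $q-j$ draws from $P_0$, all independent. The model of [2] provides independent bags from $\mathcal R_k$. A uniformly chosen member of a bag is an unlabeled draw from $D_X$. We write $\phi(B)=\sum_{x\in B}\phi(x)$.

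### 2.3 Problem Formulation

Given $q$, $k$, $\epsilon\le\kappa/2$, $\delta\le 1/2$ and access to bags, the goal is to output an *$\epsilon$-accurate* classifier with probability $1-\delta$. This means

$$R^\pm(h)\le\epsilon,\qquad\text{and also } R(h)\le\epsilon \text{ if } \epsilon<|\pi_1-\pi_0|.$$

If $k\ne q/2$, any $\epsilon<1/q$ fixes the orientation. If $k=q/2$, exchanging the classes leaves the bag distribution unchanged, so the orientation cannot be learned.

#### 2.3.1 Co-Training Strategy in the Bag Context

Regard a member $x_i$ as the first view and the other members as the second. A classifier $h$ applied to the second view produces the pseudo-label

$$\hat y_i=k-\sum_{j\ne i}h(x_j).$$

Given $y_i$, this is independent of $x_i$, and $\mathrm{Cov}(\phi(x_i),\hat y_i)=\mathrm{Cov}(\phi,h)-W(\phi,h)$. By (1), the pseudo-label reveals $\Delta_\phi$ whenever $\Delta_h\ne0$.

One pseudo-label can have variance of order $q$. We therefore let all members label one another at once, through the statistic

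$$T(\phi,\psi)=\frac{(\phi(B)-\phi(B'))(\psi(B)-\psi(B'))}{2q}$$

of two independent bags. Appendix B.1 shows that, for $|\phi|\le1$,

$$\mathbb E\,T(\phi,\psi)=W(\phi,\psi),\qquad \mathbb E\,T(\phi,\psi)^2\le4W(\psi,\psi). \tag{2}$$

The bound does not involve $q$, and it shrinks as $\psi$ becomes an accurate classifier. We measure disagreement between the views by

$$\Lambda(h)=W(h,h)+|\mathbb Eh-\pi_1|.$$

### 2.4 Proposed Algorithm

Algorithm 1 wraps a base learner $\mathcal A$ that accesses labels only through expectations. Every estimate uses fresh bags.

**Algorithm 1: Co-Training Inside a Bag**

1. Set $\eta_j=2^{-j}\kappa/4$. Let $K$ be the least index with $\eta_K\le\epsilon/12$.
2. Run $\mathcal A$ with target error $\eta_0$, answering its queries by Lemma 3.4. This creates two branches, each with a classifier $h_0$.
3. In each branch, for $j=1,\dots,K$, run $\mathcal A$ with target error $\eta_j$ to obtain $h_j$. Answer its queries from the pseudo-labels of $h_{j-1}$, by Lemma 3.5.
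4. Of the two classifiers $h_K$, return the one with the smaller estimate of $\Lambda$.

A run that exceeds its budget or meets an undefined operation returns a constant classifier.

## 3 Main Results

### 3.1 Assumptions

**Assumption 3.1 (Independent Bags).** Bags are drawn independently from $\mathcal R_k$.

This is the model of [2], with no restriction on $P_0$ or $P_1$.

**Assumption 3.2 (Base Learner).** Fix $\tau\in(0,1]$. An answer to a query $\chi:\mathcal X\times\{0,1\}\to[-1,1]$ is *$\eta$-valid* if it lies within $\tau(\eta+\mathbb E|\chi|)$ of $\mathbb E\chi$. For each $\eta\in[\epsilon/24,1/2]$:

1. $\mathcal A$ makes at most $Q$ queries and draws at most $n/\eta$ unlabeled points.
2. The probability that all answers are $\eta$-valid and yet its output has $R(h)>\eta$ is at most $\delta_0$.

This is a form of the relative-error statistical query (SQ) model [10, 11]. We verify it for each class that we learn.

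**Assumption 3.3 (Weakly Dependent Bags).** Bags are drawn independently from a distribution $\mathcal B$ on randomly ordered $q$-tuples with exactly $k$ positives. Here $P_c$ is the law of a uniformly chosen member of class $c$. For a known $\lambda>0$, every event $A$ satisfies $\mathcal B(A)\ge\lambda\mathcal R_k(A)$.

This replaces Assumption 3.1 in Section 3.4 only. It allows a $1-\lambda$ fraction of the bags to be assembled in any way that preserves the marginals.

### 3.2 Convergence of Co-Training Inside a Bag

The first lemma starts the process.

**Lemma 3.4 (Start without a Predictor).** *Under Assumption 3.1, let $t\in(0,1)$ and consider any algorithm that makes $Q$ queries. Using $O\big(Q(t^{-2}+v^2t^{-4})\log(Q/\delta)\big)$ bags, it can be run in two branches so that, with probability $1-\delta$, every answer in one branch has error at most $t$.*

A query that is nearly uncorrelated with the label needs no labels. The first query that is correlated with the label serves as the weak predictor, and only its sign must be guessed.

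**Lemma 3.5 (Improvement via Pseudo-Labeling).** *Under Assumption 3.1, suppose $h$ is given with $R(h)\le2\eta\le\kappa/4$. Then $O\big(\log(1/\delta)/(\tau^2\eta)\big)$ bags give an $\eta$-valid answer to any query, with probability $1-\delta$.*

Thus a classifier with error $2\eta$ supplies the statistics needed to train one with error $\eta$. The number of bags has the same order as the number of labeled examples that direct estimation would use.

**Theorem 3.6 (Co-Training Convergence).** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta-(K+1)\delta_0$, one branch of Algorithm 1 satisfies*

$$R(h_j)\le2^{-j}\kappa/4\qquad\text{for all } j\le K.$$

*The number of bags used in steps 2 and 3 is*

$$O\left(\Big(\frac{Q}{\kappa^2\tau^4}+\frac{Q}{\tau^2\epsilon}\Big)\log\frac{QK}{\delta}+\frac n\epsilon\right). \tag{3}$$

The first term is a start-up cost. The second is linear in $1/\epsilon$ because the variance in (2) falls together with the error.

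### 3.3 Generalization Bound for Co-Training Inside a Bag

It remains to recognize the successful branch without labels.

**Proposition 3.7 (Agreement Certifies Accuracy).** *Every classifier $h$ satisfies:*

1. *$\Lambda(h)\le2R(h)$.*
2. *If $\Lambda(h)<\kappa/2$, then $R^\pm(h)\le2\Lambda(h)$.*
3. *If also $\Lambda(h)<|\pi_1-\pi_0|/2$, then $R(h)\le2\Lambda(h)$.*

A small score forces $h$ to be nearly constant on each class. The known proportion then rules out the constant classifiers.

**Theorem 3.8 (Generalization Bound).** *Under Assumptions 3.1 and 3.2, Algorithm 1 returns an $\epsilon$-accurate classifier with probability at least $1-2\delta-(K+1)\delta_0$, using the number of bags in (3).*

Our main result follows by constructing a base learner for halfspaces.

**Theorem 3.9 (Halfspaces under Every Distribution).** *Let Assumption 3.1 hold, with labels given by a halfspace in $\mathbb R^d$. There is an algorithm that outputs an $\epsilon$-accurate halfspace with probability $1-\delta$ from*

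$$\mathrm{poly}\Big(d,\log\frac1{\epsilon\delta}\Big)\cdot\Big(\frac1{\kappa^2}+\frac1\epsilon\Big)$$

*bags, in time polynomial in $d$, $q$, $1/\epsilon$ and $\log(1/\delta)$.*

The exponent of $1/\epsilon$ is optimal already for $q=2$. A point of mass $2\epsilon$ lying between the two classes may belong to either, and $\Omega(1/\epsilon)$ bags are needed to see it. Table 1 compares the guarantees.

**Table 1: Learning halfspaces from bags.**

| Result | Features | Bags | Guarantee |
|---|---|---|---|
| Saket [3] | Arbitrary | Worst case, size at most 2 | NP-hard to fit a halfspace |
| Brahmbhatt et al. [2] | Gaussian | Independent | Polynomial time |
| Theorem 3.9 | Arbitrary | Independent, any $q$ | Polynomial time |
| Theorem 3.11 | Arbitrary | Weakly dependent, fixed $q$ | Polynomial if $k$ and $q-k$ are odd, otherwise quasi-polynomial |

**Corollary 3.10 (All Statistical Query Classes).** *Suppose a deterministic algorithm learns a class to error $1/4$ under every distribution, from $Q_0$ statistical queries of additive tolerance $\tau_0$. Under Assumption 3.1, with labels from that class, an $\epsilon$-accurate classifier can be learned with polynomial overhead from*

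$$\tilde O\big(Q_0\kappa^{-2}\tau_0^{-4}+Q_0\tau_0^{-2}\epsilon^{-1}\big)$$

*bags.*

This addresses the question of other classifiers in [2]. Examples include decision lists and axis-parallel boxes [10].

### 3.4 Learning under Weak Dependence

Identity (2) fails when the members of a bag are dependent. A different exchange of pseudo-labels still works.

**Theorem 3.11 (Weakly Dependent Bags).** *Fix $q$. Let Assumption 3.3 hold, with labels given by a halfspace in $\mathbb R^d$. An $\epsilon$-accurate halfspace can be found with probability $1-\delta$, with time and number of bags at most:*

1. *$\mathrm{poly}(d,1/\lambda,1/\epsilon,\log(1/\delta))$, if $k$ and $q-k$ are both odd;*
2. *$d^{O(\log d)}\,\mathrm{poly}(1/\lambda,1/\epsilon,\log(1/\delta))$, for every $k$.*

*The exponents depend on $q$.*

The algorithm first learns an event that is very rare for true bags but not for independent points. Fixing all but one of its arguments gives a region that contains almost only one class. When a bag's whole quota of that class falls in the region, its other members receive reliable labels.

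## 4 Conclusion

A single label proportion suffices to learn halfspaces efficiently under every distribution, and the same holds for every class that is SQ-learnable under all distributions. The fixed count makes each bag a two-view example. Exchanging pseudo-labels between these views contracts the error, and their agreement certifies the result.

### 4.1 Limitation and Future Work

We have not optimized the polynomial in $d$, and its degree is higher than in the Gaussian bounds of [2]. The exponents in Theorem 3.11 grow quickly with $q$. We do not know whether its parity condition is necessary for polynomial time.

## A More Related Work

### A.1 Statistical Queries and Agreement

Blum and Kalai [12] simulated statistical queries from multiple-instance bags, whose labels vary. Answering a query as if the label were independent of the instance is the standard device in SQ lower bounds [13], and Lemma 3.4 uses it constructively. Proposition 3.7 is a bag analogue of the agreement bound of [14]. Corollary 3.10 uses smooth boosting in the style of [17, 18].

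### A.2 Halfspaces and Weak Dependence

Our base learner is the modified perceptron of [15] combined with Forster transforms, as in [16]. We reprove it to track relative errors. Assumption 3.3 adapts the weak dependence of [9, 19] to bags. For $q=2$, the semidefinite program in Theorem 3.11 is essentially that of [3], but we round it differently. The case of general $k$ uses one-sided polynomials, as in [20], and reweighting by powers to concentrate a scalar, as in [21].

## B Proof

All means are estimated by median-of-means. From $m\ge C\log(1/\delta)$ independent copies of a variable with variance $\sigma^2$, its error is $O(\sigma\sqrt{\log(1/\delta)/m})$ with probability $1-\delta$. We also use the standard VC uniform convergence and $\epsilon$-net theorems. Write $\tilde y=2y-1$.

### B.1 Proof of Equation (2)

Pair the members of $B$ and $B'$ so that partners have equal labels. Put $a_i=\phi(x_i)-\phi(x_i')$ and $b_i=\psi(x_i)-\psi(x_i')$. The pairs $(a_i,b_i)$ are independent and centered, and $\sum_i\mathbb Ea_ib_i=2qW(\phi,\psi)$. This gives the mean.

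Next, $a_i^2\le4$, $\sum_i\mathbb Ea_i^2\le2q$ and $\sum_i\mathbb Eb_i^2=2qW(\psi,\psi)$. Expanding and applying Cauchy–Schwarz,

$$\mathbb E\Big(\sum_ia_i\Big)^2\Big(\sum_ib_i\Big)^2\le\sum_i\mathbb Ea_i^2b_i^2+3\sum_i\mathbb Ea_i^2\sum_i\mathbb Eb_i^2\le(4+6q)\,2qW(\psi,\psi).$$

Divide by $4q^2$ and use $q\ge2$. ∎

### B.2 Proof of Lemma 3.4

For a query $\chi$, let $\bar\chi=\sum_c\pi_c\chi(\cdot,c)$ and $\phi=(\chi(\cdot,1)-\chi(\cdot,0))/2$. Then

$$\mathbb E\chi=\mathbb E\bar\chi+2c_\phi,\qquad\text{where } c_\phi=v\Delta_\phi.$$

Unlabeled points give $\mathbb E\bar\chi$ within $t/2$. It remains to find $c_\phi$ within $s=t/4$.

By (1), $c_\phi c_\psi=v(\mathrm{Cov}(\phi,\psi)-W(\phi,\psi))$. The covariance needs only unlabeled points, and $W$ is estimated by (2). So for $|\phi|,|\psi|\le1$, this product can be estimated within $s^2/4$ from $O((1+v^2t^{-4})\log(Q/\delta))$ bags. By a union bound, assume all estimates succeed.

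Let $g$ be the estimate of $c_\phi^2$. If $g\le s^2/2$, then $|c_\phi|\le s$, and we use $0$. Otherwise $|c_\phi|>s/2$ and $\big|\sqrt g-|c_\phi|\big|\le s/2$, so only the sign is missing.

The first time the second case occurs, store $\psi=\phi$ and branch on the sign of $c_\psi$. At each later occurrence, $|c_\phi c_\psi|>s^2/4$, so the estimate of this product has the correct sign. In the branch with the correct guess, this determines the sign of $c_\phi$. If the second case never occurs, the two branches coincide. ∎

### B.3 Proof of Lemma 3.5

Let $\xi=c_0\tau\eta$ for a small absolute constant $c_0$. With the stated number of bags, any variable of variance $\sigma^2$ has its mean estimated within $\xi\sigma/\sqrt\eta$. With $\phi$ as in B.2,

$$\mathbb E\chi=\mathbb E\chi(x,h(x))+2\rho,\qquad \rho=\mathbb E[(y-h)\phi].$$

The variable $\chi(x,h(x))$ has second moment at most $\mathbb E|\chi|+2\eta$. Its mean is therefore estimated within $2c_0\tau(\eta+\mathbb E|\chi|)$. It suffices to estimate $\rho$ within $O(\xi)$.

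Put $\alpha_c=P_c(h\ne c)$, $\bar h=\mathbb Eh$ and $u_c=\mathbb E[\phi\mathbf 1_{h=c}]$. Since $\sum_c\pi_c\alpha_c\le2\eta\le\kappa/4$, we have

$$\alpha_c\le\tfrac14,\qquad \Delta_h=1-\alpha_0-\alpha_1\ge\tfrac12,\qquad W(h,h)\le2\eta.$$

Equation (1) with $\phi=\psi=h$, together with $\bar h=\alpha_0+\pi_1\Delta_h$, gives

$$\Delta_h^2=\frac{\bar h(1-\bar h)-W(h,h)}v,\qquad \alpha_0=\bar h-\pi_1\Delta_h,\qquad \alpha_1=1-\bar h-\pi_0\Delta_h. \tag{4}$$

Also $\rho=\pi_1\mathbb E\phi+v\Delta_\phi-u_1$. Multiplying by $\Delta_h$ and applying (1) and (4),

$$\Delta_h\,\rho=\alpha_1u_1-\alpha_0u_0-W(\phi,h). \tag{5}$$

We substitute estimates into (4) and (5).

- The variable $h(B)/q$ has mean $\bar h$ and variance $W(h,h)/q$. With (2), this gives $\bar h$, $W(h,h)$ and $W(\phi,h)$ within $O(\xi)$.
- Hence (4) gives $\Delta_h$ within $O(\xi/v)$ and $\alpha_c$ within $O(\xi/\pi_c)$. Since $v\ge\kappa/2\ge4\eta$, the estimate of $\Delta_h$ is at least $1/4$.
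- Both $|u_c|$ and the second moment of $\phi\mathbf 1_{h=c}$ are at most $\Pr[h=c]\le2\pi_c$. So $u_c$ is estimated within $\xi\sqrt{2\pi_c/\eta}\le\pi_c$.

The error in $\alpha_cu_c$ is thus at most $O(\xi/\pi_c)\cdot3\pi_c+\alpha_c\xi\sqrt{2\pi_c/\eta}$. This is $O(\xi)$, because $\alpha_c^2\pi_c\le2\eta$. Dividing (5) by the estimate of $\Delta_h$ gives error $O(\xi)+|\rho|\,O(\xi/v)$. This is $O(\xi)$ too, since $|\rho|\le2\eta\le v$. ∎

### B.4 Proof of Theorem 3.6

Apply Lemma 3.4 with $t=\tau\eta_0$ and confidence parameter $\delta/2$. In one branch all answers are $\eta_0$-valid, so $R(h_0)\le\eta_0$ unless $\mathcal A$ fails. Since $v\le\kappa$, this costs $O(Q\kappa^{-2}\tau^{-4}\log(Q/\delta))$ bags.

Suppose $R(h_{j-1})\le\eta_{j-1}=2\eta_j$. Lemma 3.5, with confidence parameter $\delta/(2QK)$ per query, makes every answer in round $j$ $\eta_j$-valid. Hence $R(h_j)\le\eta_j$ unless $\mathcal A$ fails. A union bound completes the induction. Finally, $\eta_K>\epsilon/24$, so $\sum_j1/\eta_j=O(1/\epsilon)$, which gives (3). ∎

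### B.5 Proof of Proposition 3.7

We have $W(h,h)=\sum_c\pi_c\alpha_c(1-\alpha_c)\le R(h)$ and $|\mathbb Eh-\pi_1|\le R(h)$. This proves the first claim.

Let $g(c)$ be the majority value of $h$ under $P_c$. Then

$$\Pr[h(x)\ne g(y)]=\sum_c\pi_c\min(\alpha_c,1-\alpha_c)\le2W(h,h),$$

and therefore $|\mathbb Eg(y)-\pi_1|\le2\Lambda(h)$. If $g$ is constant, the left side of this last inequality is at least $\kappa$. If $g(y)=1-y$, it equals $|\pi_1-\pi_0|$. The hypotheses of the second and third claims exclude these cases in turn. ∎

### B.6 Proof of Theorem 3.8

By (2) and the variance of $h(B)/q$, we can estimate $\Lambda(h)$ within $\sqrt{\eta_KW(h,h)}\le\Lambda(h)/4+\eta_K$ from $O(\log(1/\delta)/\eta_K)$ bags. The successful branch has $\Lambda\le2\eta_K$, so its estimate is at most $3.5\eta_K$. The selected classifier therefore has $\Lambda\le6\eta_K\le\epsilon/2$. Proposition 3.7 shows that it is $\epsilon$-accurate. ∎

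### B.7 Proof of Theorem 3.9

We use the following theorem of [16].

*Given a finite multiset $X\subset\mathbb R^d\setminus\{0\}$, a randomized polynomial-time algorithm returns, with high probability, one of the following:*

- *an invertible $A$ such that the vectors $Ax/\|Ax\|$, $x\in X$, have second-moment matrix at least $I/(2d)$;*
- *a proper subspace $V$ containing more than a $\dim V/d$ fraction of $X$.*

**Lemma B.1 (Rescaling).** *Let $s=1/(4\sqrt d)$, and let labels be given by a halfspace. From $n_0=\mathrm{poly}(d)\log(1/\delta)$ draws from any distribution $\nu$, one can efficiently compute a map $z$ into the unit ball of some $\mathbb R^r$, $1\le r\le d$, such that with probability $1-\delta$:*

*(a) $\nu(|u\cdot z|\ge s)\ge1/(8d)$ for every unit vector $u$;*

*(b) some unit vector $w$ satisfies $\tilde y\,w\cdot z(x)\ge0$ for every instance $x$.*

*Proof.* Apply the cited theorem to the sample, recursing into any subspace it returns. This yields a subspace $V$ of dimension $r$ that holds at least an $r/d$ fraction of the sample. It also yields a linear bijection $A:V\to\mathbb R^r$ whose normalized images have second moment at least $I/(2r)$.

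For each unit $u$, the sample average of $\mathbf 1_V(x)(u\cdot Ax)^2/\|Ax\|^2$ is then at least $1/(2d)$. So at least a $1/(4d)$ fraction of the sample lies in

$$\{x\in V:\ |u\cdot Ax|\ge2s\|Ax\|\}.$$

Sets of this form have VC dimension $O(d^2)$, so each has $\nu$-measure at least $1/(8d)$. On $V$, let $z(x)$ be $Ax$ divided by the least power of two that is at least $\|Ax\|$. Elsewhere, let $z=0$. This gives (a).

If the target's linear form is nonzero on $V$, compose it with $A^{-1}$ and normalize to get (b). Otherwise the label is constant on $V$, and the last coordinate, with the appropriate sign, serves instead. ∎

**The base learner.** Fix $\eta$. Put $J=\lceil8d\ln(2/\eta)\rceil$, $\theta=\eta/(2J)$ and $\tau=c_1/(d^{3/2}J)$, where $c_1$ is a small constant. The learner keeps a region $U$ of unclassified points, initially everything, and runs at most $J$ stages.

A stage draws $\lceil8n_0/\eta\rceil$ unlabeled points. If fewer than $n_0$ lie in $U$, the learner stops. By a Chernoff bound, this is unlikely unless $D_X(U)\le\eta/2$. Otherwise it applies Lemma B.1 to $D_X$ conditioned on $U$. For a unit vector $u$, let

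$$\omega=\mathbf 1[x\in U,\ \tilde y\,u\cdot z\le-s],\qquad M=\mathbb E\omega.$$

Query $M$. If the answer is at most $\theta/2$, then $M\le\theta$, and we *accept* $u$.

Otherwise $M\ge\theta/4$, and we query the coordinates of $\mathbb E[\omega\tilde yz]$. Each answer has error at most $\tau(\eta+M)\le9J\tau M$. Taking ratios gives a vector $g$ within $s^2/4$ of $\bar z=\mathbb E[\omega\tilde yz]/M$. Note that $\|\bar z\|\le1$, $u\cdot\bar z\le-s$ and $w\cdot\bar z\ge0$. Consequently $u'=u+sg$ satisfies

$$\|u'\|^2\le1-2s(s-s^2/4)+s^2(1+s^2/4)^2\le1-s^2/2,\qquad w\cdot u'\ge w\cdot u-s^3/4.$$

Replace $u$ by $u'/\|u'\|$ and repeat. If $w\cdot u\ge1/\sqrt d=4s$, this multiplies $w\cdot u$ by at least $1+s^2/8$, with slack for rounding. From such a start, a vector is accepted within $O(d\log d)$ updates. One of the $2r$ signed basis vectors is such a start, so we try each for that many updates.

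Once $u$ is accepted, classify $\{x\in U:|u\cdot z|\ge s\}$ by the sign of $u\cdot z$, and remove this set from $U$. This adds at most $\theta$ to the error. By (a), it multiplies $D_X(U)$ by at most $1-1/(8d)$. The final error is therefore at most $J\theta+\eta/2=\eta$.

Assumption 3.2 thus holds with $Q$, $1/\tau$ and $n$ all at most $\mathrm{poly}(d,\log(1/(\epsilon\delta_0)))$.

**Proper output.** Let $m=C(d/\epsilon)\log(1/\epsilon)$ for a large constant $C$. Use Theorem 3.8 to obtain a $1/(10m)$-accurate classifier $h$. Label $m$ fresh points by $h$. With probability at least $9/10$, these labels all agree with whichever of the target and its complement is close to $h$. Linear programming then finds a consistent halfspace.

By the $\epsilon$-net theorem, this halfspace disagrees with $h$ on mass at most $\epsilon/8$, with overall probability at least $1/2$. Repeat $O(\log(1/\delta))$ times. Keep the halfspace that disagrees least with $h$ on $\tilde O(1/\epsilon)$ fresh points. By Chernoff bounds, its true disagreement is at most $\epsilon/2$, so it is $\epsilon$-accurate. Rescaling $\delta$ and $\delta_0$ completes the proof. ∎

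### B.8 Proof of Corollary 3.10

We construct a base learner with $n=0$, $Q=O(Q_0\log(1/\eta))$ and $\tau=\tau_0/20$.

Keep a function $F$, initially $0$, and an integer $b$, initially $\lceil\ln(1/\eta)\rceil$. Put

$$\zeta=\tilde yF(x)+b,\qquad \omega=\min(1,e^{-\zeta}),\qquad M=\mathbb E\omega.$$

Define the potential $\Phi=\mathbb E\varphi(\zeta)\ge0$, where $\varphi(\zeta)=e^{-\zeta}$ for $\zeta\ge0$ and $\varphi(\zeta)=1-\zeta$ otherwise. Initially $\Phi\le\eta$. Repeatedly query $M$.

*If the answer is at most $\eta/2$,* then $M\le\eta$. If $b=0$, output $\mathbf 1[F>0]$, whose error is at most $M$. Otherwise decrease $b$ by one, which raises $\Phi$ by at most $3\eta$.

*If the answer is larger,* then $M\ge\eta/3$. Run the given learner on the distribution $\omega D/M$, which is labeled by the same concept. Its queries are ratios $\mathbb E[\omega\chi]/M$. Both terms are known within $4\tau M$, so each ratio is known within $\tau_0$. The learner returns $g:\mathcal X\to\{\pm1\}$ with $\mathbb E[\omega\tilde yg]\ge M/2$. Add $g/4$ to $F$. Since $\varphi(\zeta+a)\le\varphi(\zeta)-a\omega+a^2\omega$ for $|a|\le1/4$, the potential falls by at least $M/16\ge\eta/48$.

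Each case therefore occurs $O(\log(1/\eta))$ times. Apply Theorem 3.8. ∎

### B.9 Proof of Theorem 3.11

Constants here depend on $q$. Let $N=d^{C}$ in case 1 and $N=d^{C\log d}$ in case 2, for a large constant $C$. Call a quantity *noticeable* if it is at least $(\lambda\epsilon/N)^{O(1)}$. We describe a trial that succeeds with noticeable probability, and then repeat it.

**Step 1: a separating event.** We claim the following. Given $\xi>0$ and samples from any distribution $\nu$, time $\mathrm{poly}(N/\xi)$ suffices to find, with probability at least $1/2$, a permutation-invariant event $A$ with

$$\mathcal B(A)\le\xi,\qquad \nu^q(A)\ge1/N. \tag{6}$$

Membership in $A$ can be tested in the same time. We may ignore invariance, by using $\xi/q!$ and taking the union over permutations.

*Case 1.* Here $q$ is even. For a tuple, let $a$ and $a'$ be the tensor products of its first and last $q/2$ members. These lie in $\mathbb R^L$, where $L=d^{q/2}$. Find a positive definite $H$ with $a^\top Ha'<0$ on $\tilde O(L^2/\xi)$ sampled bags.

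To see that this is possible, let $w$ strictly separate the sampled points, with polynomial bit length. Since $q-k$ is odd, $\prod_iw\cdot x_i<0$ on every sampled bag. So $w^{\otimes q/2}(w^{\otimes q/2})^\top$ plus a small multiple of $I$ is a strictly feasible point of polynomial bit length. The ellipsoid method therefore finds a solution.

Let $A=\{a^\top Ha'\ge0\}$. The $\epsilon$-net theorem gives $\mathcal B(A)\le\xi$. Among any $L+2$ vectors in an $L$-dimensional inner product space, two have nonnegative inner product. Under $\nu^q$, the vectors $a,a'$ are i.i.d. Hence $\nu^q(A)\ge1/\binom{L+2}2$.

*Case 2.* Apply Lemma B.1 to $\nu$. Put $t=w\cdot z(x)$, $m_j=\mathbb E_\nu t^{2j}$ and $r_j=m_{j+1}/m_j$. By Cauchy–Schwarz, the $r_j$ are nondecreasing. By (a), they lie in $[1/(128d^2),1]$. So some $j=O(\log d)$ has $r_{j+1}\le(1+1/(2q^2))\,r_j$. With $u=t/\sqrt{r_j}$, define

$$p=\prod_{i=1}^qt_i^{2j}\cdot\Big[\Big(\sum_iu_i-(2k-q)\Big)^2-q\sum_i(u_i^2-1)^2\Big].$$

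On a bag, $\sum_i\tilde y_i=2k-q$. By (b), $|u_i-\tilde y_i|=\big||u_i|-1\big|\le|u_i^2-1|$. Cauchy–Schwarz then gives $p\le0$ on every bag.

Under the reweighted law $t^{2j}\nu/m_j$, we have $\mathbb Eu^2=1$ and $\mathbb Eu^4=r_{j+1}/r_j$. For $q$ independent draws from this law, the second term in the bracket has mean at most $1/2$. Writing $\bar u=\mathbb Eu$, the first has mean

$$q(1-\bar u^2)+(q\bar u-(2k-q))^2\ge1.$$

Indeed, the first summand is at least $1$ if $|\bar u|\le1-1/q$. Otherwise the second is, because $|2k-q|\le q-2$. Hence $\mathbb E_{\nu^q}p\ge m_j^q/2\ge d^{-O(\log d)}$.

As a polynomial in $z(x_1),\dots,z(x_q)$, $p$ has degree $O(\log d)$ and coefficients at most $d^{O(\log d)}$. Consider all polynomials within that degree bound, with coefficients in $[-1,1]$, that are nonpositive on $\mathrm{poly}(N/\xi)$ sampled bags. Estimate the mean of each monomial under $\nu^q$, and maximize the estimated mean by linear programming.

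A multiple of $p$ is feasible, so the solution $\hat p$ has $\mathbb E_{\nu^q}\hat p\ge d^{-O(\log d)}$. Also $|\hat p|\le d^{O(\log d)}$ everywhere. Thus $A=\{\hat p>0\}$ has $\nu^q(A)\ge1/N$. The $\epsilon$-net theorem gives $\mathcal B(A)\le\xi$.

**Step 2: a nearly pure region.** Call a set $S$ *$(c,\beta)$-pure* if $P_c(S)\ge\beta$ and $P_{1-c}(S)\le\beta^{q+1}$. Given $\beta_0\le1/4$, put $\beta_i=\beta_0^{(q+3)^i}$. Suppose $A$ is permutation-invariant, with

$$\mathcal B(A)\le\lambda\beta_q,\qquad \mathcal R_j(A)\ge2\beta_0\ \text{ for some } j.$$

Then $\mathcal R_k(A)\le\beta_q$, so $j\ne k$.

Suppose $j>k$. The inequality $\mathcal R_{j-i}(A)\ge2\beta_i$ holds at $i=0$ and fails at $i=j-k$. So there are $l<q$ and $\beta\in\{\beta_0,\dots,\beta_{q-1}\}$ with

$$\mathcal R_{l+1}(A)\ge2\beta,\qquad \mathcal R_l(A)<2\beta^{q+3}.$$

Draw $q-1$ independent points from $D_X$. Let $S$ be the set of points $x$ that complete them to a tuple in $A$. With probability at least $q^{-q}$, exactly $l$ of the drawn points are positive. Given this, $P_1(S)$ has mean at least $2\beta$, and $P_0(S)$ has mean below $2\beta^{q+3}$.

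It follows that $P_1(S)\ge\beta$ with conditional probability at least $\beta$. By Markov's inequality, $P_0(S)>\beta^{q+1}$ with conditional probability at most $2\beta^2\le\beta/2$. So $S$ is $(1,\beta)$-pure with probability at least $q^{-q}\beta/2$. If $j<k$, the symmetric argument gives a $(0,\beta)$-pure set. The trial guesses $(c,\beta)$ among the $O(1)$ possibilities.

**Step 3: pseudo-labels.** Let $S$ be $(c,\beta)$-pure. Call a bag *matched* if exactly $q\pi_c$ of its members lie in $S$. From a matched bag, choose a member outside $S$ uniformly and label it $1-c$.

Call a bag *spoiled* if a member of class $1-c$ lies in $S$. This has probability at most $q\beta^{q+1}$. In a matched, unspoiled bag, the chosen point is a uniform member of class $1-c$, so its label is correct. Let $\mu$ be the sub-probability law of the points obtained from such bags. For every set $E$,

$$\tfrac12\lambda\beta^{q-1}P_{1-c}(E\setminus S)\le\mu(E)\le P_{1-c}(E). \tag{7}$$

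The upper bound is the definition of $P_{1-c}$. For the lower bound, use $\mathcal B\ge\lambda\mathcal R_k$. Under $\mathcal R_k$, require that all members of class $c$ lie in $S$, that the chosen point lies in $E\setminus S$, and that the remaining members lie outside $S$.

**Step 4: a pure region for each class.** Take $\beta_0=(\lambda\epsilon/N)^{C'}$ for a large constant $C'$. Apply Step 1 with $\nu=D_X$ and $\xi=\lambda\beta_q$. Since $D_X^q$ is a mixture of the $\mathcal R_j$, some $j$ has $\mathcal R_j(A)\ge1/N\ge2\beta_0$. Step 2 gives a $(c,\beta)$-pure set $S$.

Now let $\nu$ be the law of the point chosen in Step 3, conditioned on the bag being matched. By (7), a match has probability $\gamma\ge\gamma_0:=\lambda\beta^{q-1}/4$, so $\nu$ can be sampled by rejection. Moreover, $\nu$ equals $\mu/\gamma$ plus a measure of mass at most $4q\beta^2/\lambda\le1/(2qN)$.

Put $\beta_0'=\gamma_0^q/(4N)$, and define $\beta_i'$ as in Step 2. Apply Step 1 to this $\nu$ with $\xi=\lambda\beta_q'$, obtaining $A'$. By (6), $(\mu/\gamma)^q(A')\ge1/(2N)$. By (7), $P_{1-c}^q(A')\ge2\beta_0'$. The law $P_{1-c}^q$ is $\mathcal R_0$ if $c=1$ and $\mathcal R_q$ if $c=0$. Hence Step 2 gives a $(1-c,\beta')$-pure set, where $\beta'\le\beta_0$ is noticeable.

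**Step 5: retraining.** For each of the two pure sets, with its own parameters $(c,\beta)$, draw $\lceil\beta^{-q}\rceil$ bags and collect the pseudo-labels of Step 3. Except with probability $2q\beta$, none of these bags is spoiled. In that case both samples are correctly labeled, and linear programming finds a halfspace $h$ consistent with both.

With probability at least $9/10$, the $\epsilon$-net theorem gives $\mu(h\ne1-c)=O(d\beta^q\log(1/\beta))$ for both sets. By (7),

$$P_{1-c}(h\ne1-c)\le O\big(d\beta\log(1/\beta)/\lambda\big)+\beta^{q+1}\le\epsilon':=\frac{\lambda\epsilon}{16q^2},$$

provided $C'$ is large enough. So with noticeable probability, the trial produces a halfspace with error at most $\epsilon'$ on each class. Each trial is cut off after $\mathrm{poly}(N/(\lambda\epsilon))$ bags.

**Step 6: selection.** Repeat the trial $\mathrm{poly}(N/(\lambda\epsilon))\log(1/\delta)$ times. Let $G(h)=\mathcal B(h(B)\ne k)$. A successful trial has $G(h)\le q\epsilon'$. Choose the candidate that violates the fewest bags in a fresh sample. By Chernoff bounds, it has $G(h)\le4q\epsilon'$.

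Under $\mathcal R_k$, this classifier has $h(B)\ne k$ with probability at most $G(h)/\lambda$. Under the same law, $h(B)$ has mean $q\,\mathbb Eh$ and variance $qW(h,h)$, and $|h(B)-k|\le q$. Therefore

$$\Lambda(h)\le(q+1)\,G(h)/\lambda\le\epsilon/2.$$

Proposition 3.7 shows that $h$ is $\epsilon$-accurate. ∎
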